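\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amssymb,amsmath,fullpage}
\allowdisplaybreaks[4]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\prox}{\mathbf{prox}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A Lane--Emden Limit on Acceleration under Quadratic Growth, and a Nearly Optimal Proximal Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study the best linear rate of deterministic first-order methods, in high dimension, for $L$-smooth convex functions with quadratic growth constant $\mu$. Let $q=\mu/L$. As $q\to0$, no such method can guarantee an error decay faster than $\exp(-(c_*+o(1))\sqrt q\,N)$ in $N$ rounds of queries. The constant $c_*\approx0.854$ is given by the Lane--Emden equation of index three; under strong convexity it would be $2$. The bound is sharp when the minimizer is unique and parallel queries are allowed: every $c<c_*$ is attained with a number of gradients per round that is independent of $q$. With one gradient per round, an explicit proximal gradient method attains $2\sqrt2-2\approx0.828$, even for convex composite problems with many minimizers. This is within $4\%$ of optimal, and we leave the remaining gap open. For $1/2\le q<1$, gradient descent with step size $(2-q)/L$ is exactly minimax optimal for the distance to the solution set, after any number of steps.
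\end{abstract}
\keywords{linear convergence \and proximal gradient method \and quadratic growth \and lower complexity bound}
\subclass{90C25 \and 90C60 \and 65K05}

\section{Introduction}

The proximal gradient (PG) method converges linearly on many convex problems that are not strongly convex. Zhang and Zhang \cite{zz} refined its descent lemma and thereby improved its rate under a generalized Polyak--{\L}ojasiewicz (P{\L}) inequality. For convex problems, that inequality implies quadratic growth with the same constant \cite{bnps,dl}. Recently, Cortild and Ketels \cite{ck} showed that gradient descent with step size at most $1/L$ has the same exact rate under the P{\L} inequality as under strong convexity. These results concern given methods. We ask what the best method can achieve when only convexity and quadratic growth are assumed.

Let $q=\mu/L$ be the ratio of the growth and smoothness constants. Say that a method has \emph{exponent} $c$ if it reduces the objective gap by the factor $C(q)\exp(-(c+o(1))\sqrt q\,N)$ in $N$ iterations, as $q\to0$. Under strong convexity the optimal exponent is $2$ \cite{dt,td,udt}. Under quadratic growth, restarting the fast gradient method gives $1/e\approx0.37$ \cite{nng}, and restarting the optimized methods of \cite{kf,jgr} gives $\sqrt2/e\approx0.52$. Constant momentum gives $2/(3\sqrt3)\approx0.38$ in general \cite{adlr}, and $2-\sqrt2\approx0.59$ when the minimizer is unique \cite{adr}. To our knowledge, no published lower bound excludes the exponent $2$.

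We prove three results.
\begin{enumerate}
\item In high dimension, no deterministic method has an exponent above an explicit constant $c_*\approx0.854$, even with parallel queries. For smooth problems with a unique minimizer, $c_*$ is exactly the supremum of the exponents attainable with boundedly many parallel queries (Theorem \ref{thm:main}).
\item A method with one gradient and one proximal step per iteration has exponent $2\sqrt2-2\approx0.828$ on convex composite problems, without any uniqueness assumption (Theorem \ref{thm:pg}). The optimal one-query exponent therefore lies in $[2\sqrt2-2,c_*]$. We do not determine it exactly.
\item For smooth problems with $1/2\le q<1$, the deterministic minimax ratio of final to initial distance is exactly $(1-q)^N$ in high dimension, and gradient descent attains it (Theorem \ref{thm:gd}).
\end{enumerate}
Thus, for ill-conditioned problems and high accuracy, replacing strong convexity by quadratic growth multiplies the optimal iteration count by a factor between $2.3$ and $2.5$. All our methods use $\mu$ and $L$, but not the optimal value.

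\section{Notations and preliminaries}

\subsection{Notations and definitions}

We write $\cF_L^{1,1}(\RR^n)$ for the convex functions with $L$-Lipschitz gradient, and $\Gamma_0(\RR^n)$ for the proper closed convex functions. The problem is
\begin{equation}\label{P}
\min_{x\in\RR^n}\{\varphi(x):=f(x)+g(x)\},\qquad f\in\cF_L^{1,1}(\RR^n),\quad g\in\Gamma_0(\RR^n).
\end{equation}
Its solution set $\cX$ is assumed nonempty, and $d(x)$ denotes the Euclidean distance from $x$ to $\cX$. \emph{Quadratic growth} with constant $\mu$ means that
\begin{equation}\label{QG}
\varphi(x)-\min\varphi\ge\frac\mu2\,d(x)^2\qquad\text{for all }x\in\RR^n.
\end{equation}
Let $\cQ_{\mu,L}(\RR^n)$ be the class of $f\in\cF_L^{1,1}(\RR^n)$ that satisfy \eqref{QG} with $g\equiv0$. Throughout,
\[
q:=\frac\mu L\in(0,1),\qquad \lambda:=\frac q{1-q}.
\]
In all proofs we normalize $L=1$ and $\min\varphi=0$.

The Lane--Emden function of index three is the solution of
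\[
\theta''+\frac2\xi\theta'+\theta^3=0,\qquad \theta(0)=1,\quad\theta'(0)=0.
\]
It is smooth and has a first positive zero \cite{chandra}. The function $u(\xi):=\xi\theta(\xi)$ satisfies
\begin{equation}\label{LE}
u''=-u^3/\xi^2,\qquad u(0)=0,\quad u'(0)=1.
\end{equation}
Hence $u$ is strictly concave up to that zero and has a unique maximizer $\xi_*$ before it. We define
\[
c_*:=1/u(\xi_*).
\]
Numerically, $c_*\approx0.854$. The tabulated value $\theta(2)=0.58285\ldots$ \cite{horedt} gives $c_*\le1/u(2)<0.858$, which suffices for all the numerical comparisons in this paper.

\subsection{First-order methods}

An \emph{$(N,K)$-method} is a deterministic algorithm that is given $\mu$, $L$ and a starting point $x_0$, and works in $N$ rounds. In each round it chooses at most $K$ points, using the answers from earlier rounds, and receives $f$ and $\nabla f$ at these points. It then outputs a point $\hat x$. The usual oracle model is $K=1$. We make no linear span assumption. Lower bounds for $g\equiv0$ apply a fortiori to \eqref{P}.

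For $f\in\cQ_{\mu,L}(\RR^n)$ we have
\[
\frac\mu2d(x)^2\le f(x)-\min f\le\frac L2d(x)^2,\qquad \frac\mu2d(x)\le\|\nabla f(x)\|\le L\,d(x).
\]
So the exponent is the same for the objective gap, the squared distance and the squared gradient norm.

\subsection{Three lemmas}

The first lemma turns gradient steps into proximal steps.

\begin{lemma}\label{lem:moreau}
A function $f$ belongs to $\cF_1^{1,1}(\RR^n)$ if and only if $f(x)=\min_y\{h(y)+\frac12\|x-y\|^2\}$ for some $h\in\Gamma_0(\RR^n)$. In that case $\prox_h(x)=x-\nabla f(x)$, and $f$ and $h$ have the same minimizers and minimum. Moreover, $f$ has quadratic growth with constant $q$ if and only if $h$ has quadratic growth with constant $\lambda$.
\end{lemma}

\begin{proof}
The first two statements are classical facts on Moreau envelopes \cite[Chapters 12 and 18]{bc}. If $h\ge\frac\lambda2d^2$, then
\[
f(x)\ge\min_{p\in\cX}\min_y\Big\{\frac\lambda2\|y-p\|^2+\frac12\|x-y\|^2\Big\}=\frac q2d(x)^2.
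\]
Conversely, let $p$ be the projection of $y$ onto $\cX$ and put $x=y+\lambda(y-p)$. Then $d(x)=(1+\lambda)d(y)$. Thus $f\ge\frac q2d^2$ gives $h(y)\ge f(x)-\frac12\|x-y\|^2\ge\frac\lambda2d(y)^2$. \qed
\end{proof}

The second lemma supplies the radial profile of our hard function.

\begin{lemma}\label{lem:profile}
For every $\Lambda<c_*^{-2}$ there is a compact set $\cK\subset[0,\infty)\times(0,1]$ with the following properties. For each $s\ge0$, the maximum in
\[
\Phi(s):=\max_{(P,X)\in\cK}(Ps+X)
\]
is attained at a single point $(P_s,X_s)$, and
\begin{enumerate}
\item[(a)] $(P_s,X_s)$ is continuous in $s$, and $P_s=0$ for $s\le1/\sqrt3$;
\item[(b)] $P_s(1-s^2)\le2sX_s(1-X_s)$;
\item[(c)] $\Phi$ is nondecreasing, $\Phi(s)/(1+s^2)$ is nonincreasing, and $\Phi(1)>\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $0<\xi\le\xi_*$ define
\[
I(\xi)=\int_0^\xi\frac{u(t)^4}{t^2}\,dt,\qquad P=\sqrt{\xi I},\qquad R=\frac P{u^2},\qquad X=\frac{\xi u'}u.
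\]
These functions extend continuously to $0$, with $P(0)=0$, $R(0)=1/\sqrt3$ and $X(0)=1$. Differentiation and \eqref{LE} show that $I=2\xi u'^2-2uu'+u^4/\xi$. Equivalently,
\begin{equation}\label{pohoz}
X(1-X)=\frac{u^2(1-R^2)}2=P\,\frac{1-R^2}{2R}.
\end{equation}
Also, $2\xi PP'=u^4(1+R^2)$ and $\xi X'=X(1-X)-u^2$. With \eqref{pohoz} this yields
\[
P'>0,\qquad X'=-RP'<0.
\]
The function $R$ is strictly increasing. Indeed,
\[
R(\xi)^2=\int_0^1\Big(\frac{u(t\xi)}{u(\xi)}\Big)^4\frac{dt}{t^2},\qquad
\xi\frac{\partial}{\partial\xi}\log\frac{u(t\xi)}{u(\xi)}=X(t\xi)-X(\xi)>0\quad(0<t<1).
\]
At $\xi_*$ we have $X=0$, hence $R=1$ and $P=c_*^{-2}$.

Choose $\bar\xi\in(0,\xi_*)$ with $P(\bar\xi)>\Lambda$, and let $\cK=\{(P(\xi),X(\xi)):0\le\xi\le\bar\xi\}$. Then $\Phi(1)>\Lambda$. The derivative of $P(\xi)s+X(\xi)$ in $\xi$ is $P'(\xi)(s-R(\xi))$. So the maximizer is $0$ for $s\le1/\sqrt3$, is $\bar\xi$ for $s\ge R(\bar\xi)$, and is $R^{-1}(s)$ in between. This proves uniqueness and (a).

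If the maximizer is $0$, both sides of (b) vanish. Otherwise $s\ge R$ at the maximizer, and (b) follows from \eqref{pohoz} because $(1-s^2)/(2s)$ is decreasing. Finally, $\Phi'(s)=P_s\ge0$, and (b) gives
\[
(1+s^2)\Phi'(s)-2s\Phi(s)=P_s(1-s^2)-2sX_s\le0.
\]
This proves (c). \qed
\end{proof}

The third lemma reduces lower bounds to finitely many inequalities between convex functions. It uses the resisting oracle of Nemirovski and Yudin \cite{ny}. Smoothed maxima also underlie the exact lower bounds of \cite{drori,dt}.

Fix $N\ge1$ and $\rho\in(0,1)$. Put $r_k=\rho^{k/2}$, and define a unit vector $b\in\RR^{N+1}$ by
\[
b_k=\sqrt{1-\rho}\;r_{k-1}\quad(1\le k\le N),\qquad b_{N+1}=r_N.
\]
For $0\le k\le N$, let $\|y\|_k$ be the norm of the first $k$ coordinates of $y\in\RR^{N+1}$, and set
\[
V_k=\{y:y_j=b_j\text{ for all }j>k\},\qquad
\omega_k(y)=\lambda r_k\|y\|_k+\frac\lambda2\big(\|y\|_k-r_k\big)_+^2.
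\]
The sets $V_k$ increase with $k$, and $\|y\|^2=\|y\|_k^2+r_k^2$ on $V_k$. The function $\omega_k$ is convex, vanishes at $0$, and satisfies
\begin{equation}\label{omega}
\omega_k(y)\le\frac\lambda2\big(\|y\|_k^2+r_k^2\big),\qquad\text{with equality if }\|y\|_k\ge r_k.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $\psi_1,\dots,\psi_N:\RR^{N+1}\to\RR$ be convex and vanish at $0$, with $\psi_k$ depending only on the first $k$ coordinates. Call $y\in V_k$ \emph{$k$-reachable} if $b_k-y_k=\pi\zeta_k$ for some $\pi\in[0,1]$ and $\zeta\in\partial\psi_k(y)$. Suppose that, for every $k$ and every $k$-reachable $y$,
\begin{equation}\label{chain}
\psi_k(y)\ge\frac\lambda2\|y\|^2,\qquad \psi_k(y)\ge\psi_j(y)\quad(k<j\le N).
\end{equation}
Then, for every $(N,K)$-method and every $x_0\in\RR^n$ with $n\ge(K+1)N+2$, there is $f\in\cQ_{\mu,L}(\RR^n)$ with a unique minimizer $x^*$ such that $\|x_0-x^*\|=1$ and $\|\hat x-x^*\|^2\ge\rho^N$.
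\end{lemma}

\begin{proof}
Let $h_k=\max_{j\le k}\psi_j$ and $h=\max\{h_N,\frac\lambda2\|\cdot\|^2\}$. By Lemma \ref{lem:moreau}, the Moreau envelope $F$ of $h$ lies in $\cQ_{q,1}(\RR^{N+1})$ and has the unique minimizer $0$.

Take $x\in V_{k-1}$ and $y=\prox_{h_k}(x)$. The vector $x-y$ is a convex combination of subgradients of $\psi_1,\dots,\psi_k$ at $y$. Hence $y$ lies in $V_k$ and is $k$-reachable, and \eqref{chain} gives $h(y)=h_k(y)$. Since $h\ge h_k$, it follows that $y=\prox_h(x)$. Therefore
\begin{equation}\label{support}
x\in V_{k-1}\quad\Longrightarrow\quad\nabla F(x)\text{ is supported on the first }k\text{ coordinates}.
\end{equation}

Translate so that $x_0=0$. For a matrix $O$ with orthonormal columns $o_1,\dots,o_{N+1}\in\RR^n$, put
\[
f(x)=F(b+O^Tx)+\frac q2\|x-OO^Tx\|^2.
\]
This function lies in $\cQ_{q,1}(\RR^n)$, and its unique minimizer is $x^*=-Ob$. We choose the columns while the method runs. Once the queries of round $k$ are known, choose $o_k$ orthogonal to the earlier columns and to all queries so far. At the end choose $o_{N+1}$ in the same way, and also orthogonal to $\hat x$. The bound on $n$ makes this possible.

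Every query $x$ of round $k$ then satisfies $b+O^Tx\in V_{k-1}$. By \eqref{support}, its answer depends only on $o_1,\dots,o_k$, so the construction is consistent. Finally, $\langle\hat x-x^*,o_{N+1}\rangle=r_N$. \qed
\end{proof}

\section{Main result and implications}

We first identify the optimal exponent with parallel queries. We then show that a PG method with a single query comes close to it, and finally solve the well-conditioned case exactly.

\subsection{Main result}

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(i)] For every $c>c_*$ there is $q_0>0$ such that the following holds for $q<q_0$ and all $N,K\ge1$. For every $(N,K)$-method and every $x_0\in\RR^n$ with $n\ge(K+1)N+2$, there is $f\in\cQ_{\mu,L}(\RR^n)$ with a unique minimizer $x^*\ne x_0$ such that
\[
\|\hat x-x^*\|^2\ge(1-c\sqrt q)^N\|x_0-x^*\|^2.
\]
\item[(ii)] For every $c\in(0,c_*)$ there are $K$, $C$ and $q_0>0$, depending only on $c$, such that the following holds for $q<q_0$ and all $N,n\ge1$. Some $(N,K)$-method satisfies
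\[
\|\hat x-x^*\|^2\le\frac Cq\,e^{-c\sqrt q\,N}\|x_0-x^*\|^2
\]
for every $x_0$ and every $f\in\cQ_{\mu,L}(\RR^n)$ with a unique minimizer $x^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $\sigma\in(0,1)$ with $\sigma c^2>c_*^2$, and apply Lemma \ref{lem:profile} with $\Lambda=1/(\sigma c^2)$. Set $\delta=c\sqrt q$, $\rho=1-\delta$ and $\kappa=\sigma\delta^2$. For small $q$ we have $\delta\le1/2$ and
\begin{equation}\label{kappa}
\kappa\rho\,\Phi(1)\ge\lambda.
\end{equation}
We apply Lemma \ref{lem:chain} to
\[
\psi_k=\max\{\chi_k,\omega_{k-1}\},\qquad
\chi_k(y)=\kappa r_{k-1}^2\max_{(P,X)\in\cK}\Big(P\,\frac{\|y\|_{k-1}}{r_{k-1}}+X\,\frac{y_k}{b_k}\Big).
\]
Let $y$ be $k$-reachable, and write
\[
s=\frac{\|y\|_{k-1}}{r_{k-1}},\qquad t=\frac{\|y\|_k}{r_k},\qquad \beta=\frac{y_k}{b_k},\qquad\text{so that}\quad\rho t^2=s^2+\beta^2\delta.
\]
Every $\zeta\in\partial\psi_k(y)$ satisfies $0\le\zeta_k/b_k\le\kappa r_{k-1}^2/b_k^2=\sigma\delta$. Hence $\beta>0$, and the maximum defining $\chi_k(y)$ is attained only at $(P_{s/\beta},X_{s/\beta})$. The bound therefore improves to
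\begin{equation}\label{beta}
0\le1-\beta\le\sigma\delta X_{s/\beta}.
\end{equation}

We claim that, for $q$ below a threshold depending only on $c$,
\begin{equation}\label{claim}
\chi_k(y)\ge\kappa r_k^2\Phi(t)=\kappa\|y\|^2\frac{\Phi(t)}{1+t^2}.
\end{equation}
Test the maximum in $\chi_k$ with $(P_t,X_t)$. Using \eqref{beta} and $s^2-\rho^2t^2=\delta(\rho t^2-\beta^2)$, we get
\begin{align*}
\frac{\chi_k(y)}{\kappa r_{k-1}^2}-\rho\Phi(t)
&\ge P_t(s-\rho t)+X_t(\beta-\rho)\\
&\ge\delta\Big[X_t(1-\sigma X_{s/\beta})-P_t\frac{\beta^2-\rho t^2}{s+\rho t}\Big].
\end{align*}
The bracket is nonnegative if $t\le1/\sqrt3$, since then $P_t=0$. It is also nonnegative if $t\ge2$, since then $\rho t^2\ge1\ge\beta^2$. For $t\in[1/\sqrt3,2]$ we have $\beta=1+O(\delta)$ and $s=t+O(\delta)$, uniformly. By Lemma \ref{lem:profile}(a),(b), as $\delta\to0$ the bracket equals
\[
X_t(1-\sigma X_t)-P_t\frac{1-t^2}{2t}+o(1)\ \ge\ (1-\sigma)X_t^2+o(1),
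\]
uniformly in $y$, $k$ and $N$. Since $X_t$ is bounded away from zero, \eqref{claim} follows.

We now verify \eqref{chain}. If $s\ge1$, then \eqref{omega} and $0<y_k\le b_k$ give $\omega_{k-1}(y)\ge\frac\lambda2\|y\|^2$. If $s<1$, then $1+t^2\le2/\rho$. Considering $t\le1$ and $t>1$ separately, Lemma \ref{lem:profile}(c) gives $\Phi(t)/(1+t^2)\ge\rho\Phi(1)/2$. Hence $\chi_k(y)\ge\frac\lambda2\|y\|^2$ by \eqref{kappa} and \eqref{claim}. This proves the first inequality in \eqref{chain}.

For $j>k$ we have $y\in V_{j-1}$, so $\omega_{j-1}(y)\le\frac\lambda2\|y\|^2\le\psi_k(y)$. Moreover, $t':=\|y\|_{j-1}/r_{j-1}\ge t$, and therefore
\[
\chi_j(y)=\kappa\|y\|^2\frac{\Phi(t')}{1+t'^2}\le\kappa\|y\|^2\frac{\Phi(t)}{1+t^2}\le\chi_k(y).
\]
This proves the second inequality in \eqref{chain}, and hence (i).

\medskip
(ii) The method consists of $K$ accelerated runs that restart at staggered times and share one center $z$. It commutes with translations, so we assume $x^*=0$. Let $h$ be as in Lemma \ref{lem:moreau}, and put
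\[
E(w,y)=wh(y)-\frac\lambda2\|wy\|^2.
\]
By quadratic growth, $E(w,y)\ge0$ for $0\le w\le1$ and $y\in\operatorname{dom}h$.

\emph{One step of one run.} Given $0\le w<w_+\le1$, $y\in\operatorname{dom}h$ and $z\in\RR^n$, compute
\begin{equation}\label{step}
m=z+\frac w{w_+}(y-z),\qquad x=m+\lambda w(y-z),\qquad y^+=x-\nabla f(x),\qquad e=m-y^+.
\end{equation}
Then $e+\lambda w(y-z)\in\partial h(y^+)$, and
\[
\Delta:=w_+y^+-wy=(w_+-w)z-w_+e.
\]
Add the subgradient inequalities towards $y$ and $0$, with weights $w$ and $w_+-w$. This gives $w_+h(y^+)-wh(y)\le\langle e+\lambda w(y-z),\Delta\rangle$. Since $\|w_+y^+\|^2-\|wy\|^2=\langle2wy+\Delta,\Delta\rangle$, the point $y$ cancels:
\begin{align}
E(w_+,y^+)-E(w,y)&\le\Big\langle e-\lambda wz-\frac\lambda2\Delta,\Delta\Big\rangle\notag\\
&=\alpha\langle e,z\rangle-\beta\|e\|^2-\frac\lambda2(w_+^2-w^2)\|z\|^2,\label{one}
\end{align}
where $\alpha=w_+-w+\lambda w_+^2$ and $\beta=w_++\frac\lambda2w_+^2$.

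\emph{The weights.} For $\xi_0\in(0,\xi_*)$, let $T=\log(\xi_*/\xi_0)$ and
\[
p(t)=\frac{u(\xi_0e^t)-u(\xi_0)}{u(\xi_*)-u(\xi_0)},\qquad
A=\int_0^Te^{-t}p'(t)^2\,dt,\qquad B=\int_0^Te^{-t}(p^4)'(t)\,dt.
\]
The function $p$ increases strictly from $0$ to $1$ on $[0,T]$. Substitute $\xi=\xi_0e^t$ and let $\xi_0\to0$. By \eqref{LE} and $u'(\xi_*)=0$,
\[
\frac A{\xi_0}\to c_*^2\int_0^{\xi_*}u'^2,\qquad
\frac B{\xi_0}\to c_*^4\int_0^{\xi_*}\frac{4u^3u'}\xi=-4c_*^4\int_0^{\xi_*}\xi u'u''=2c_*^4\int_0^{\xi_*}u'^2.
\]
Thus $B/(2A)\to c_*^2$. Fix $\xi_0$ and numbers $A'>A$, $B'<B$ with $2c^2A'<B'$. Then fix $K$ so large that, on the partition of $[0,T]$ into $K$ equal cells, the upper Darboux sum for $A$ is below $A'$ and the lower Darboux sum for $B$ is above $B'$.

For small $q$ put
\[
J=\Big\lfloor\frac T{Kc\sqrt q}\Big\rfloor,\qquad \delta=\frac T{KJ},\qquad\rho=e^{-\delta},\qquad w_j=p(j\delta)^2\quad(0\le j\le KJ).
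\]
Then $\delta\ge c\sqrt q$, and $\delta^2/\lambda\to c^2$ as $q\to0$. Let $\alpha_j,\beta_j$ be the coefficients in \eqref{one} for $(w,w_+)=(w_{j-1},w_j)$. Uniformly in $j$,
\begin{gather*}
\frac{\alpha_j}{\sqrt{\beta_j}}\le2\big(\sqrt{w_j}-\sqrt{w_{j-1}}\big)+\lambda=\delta\big(2p'(j\delta)+o(1)\big),\\
w_j^2-w_{j-1}^2=\delta\big((p^4)'(j\delta)+o(1)\big).
\end{gather*}
Let $I_k=\{1\le j\le KJ:j\equiv k+1\pmod J\}$. The $K$ points $j\delta$ with $j\in I_k$ lie one in each cell. Hence, for small $q$ and all $k$,
\begin{equation}\label{sums}
\sum_{j\in I_k}\rho^j\frac{\alpha_j^2}{\beta_j}\le M:=\frac{4A'K\delta^2}T,\qquad
\lambda\sum_{j\in I_k}\rho^j(w_j^2-w_{j-1}^2)\ge\frac{\lambda\delta B'K}T\ge\frac{\delta M}2.
\end{equation}

\emph{The method.} At stage $k\ge0$ it holds $z_k$ and the points $y_k^{j-1}$, $j\in I_k$. Initially $z_0=x_0$, and all the other points equal $x_0-\nabla f(x_0)$; this takes one round. At stage $k$, for each $j\in I_k$ in parallel, apply \eqref{step} to $(w_{j-1},w_j,y_k^{j-1},z_k)$. Call the results $y_{k+1}^j$ and $e_k^j$. Then set
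\[
\bar e_k=\sum_{j\in I_k}\rho^j\alpha_je_k^j,\qquad z_{k+1}=z_k-\frac2M\bar e_k.
\]
A point that reaches the superscript $KJ$ is relabeled with the superscript $0$.

Let $\cE_k=\sum_{j\in I_k}\rho^{j-1}E(w_{j-1},y_k^{j-1})\ge0$. Relabeling replaces a nonnegative term by zero. Sum \eqref{one} with weights $\rho^j$, and use \eqref{sums} and the Cauchy--Schwarz inequality, to obtain
\[
\cE_{k+1}\le\rho\cE_k+\langle\bar e_k,z_k\rangle-\frac1M\|\bar e_k\|^2-\frac{\delta M}4\|z_k\|^2.
\]
As $1-\delta\le\rho$, this gives
\[
\cE_{k+1}+\frac M4\|z_{k+1}\|^2\le\rho\Big(\cE_k+\frac M4\|z_k\|^2\Big).
\]
Finally, $\cE_0\le Kf(x_0)\le\frac K2\|x_0\|^2$, so
\[
\|z_k\|^2\le\Big(1+\frac T{2A'c^2q}\Big)e^{-c\sqrt q\,k}\|x_0\|^2.
\]
The output $\hat x=z_{N-1}$ proves (ii). \qed
\end{proof}

\begin{remark}
For $\lambda=0$, \eqref{step} is the usual coupling step of the accelerated proximal point method \cite{guler}. Parallel copies of a restarted method were used by Renegar and Grimmer \cite{rg} to adapt to unknown growth parameters. Here the parameters are known, and the copies serve to improve the exponent.
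\end{remark}

\subsection{A nearly optimal proximal gradient method}

We return to the composite problem \eqref{P}, with an arbitrary solution set. Put
\begin{equation}\label{par}
\eps=\frac{\sqrt q}{1+3\sqrt q},\qquad\delta=(2\sqrt2-2)\eps,\qquad\alpha=\eps+\delta,\qquad\beta=1-\alpha,\qquad\gamma=\frac{2\beta}\alpha.
\end{equation}
Note that $\eps<1/4$, $\alpha<1/2$ and $\gamma>2$. From $x_{-1}\in\operatorname{dom}g$, take one PG step
\[
v_0=z_0=\prox_{g/L}\big(x_{-1}-\tfrac1L\nabla f(x_{-1})\big),
\]
and then iterate, for $k\ge0$,
\begin{equation}\label{alg}
x_k=\beta v_k+\alpha z_k,\qquad
z_{k+1}=\prox_{\gamma g/L}\Big(z_k-\frac\gamma L\nabla f(x_k)\Big),\qquad
v_{k+1}=x_k+\frac{z_{k+1}-z_k}\gamma.
\end{equation}

For the analysis let $L=1$ and $\min\varphi=0$. For $k\ge-1$, define
\[
G_k=x_k-v_{k+1},\qquad m_k=f(x_k)+\langle\nabla f(x_k),\cdot-x_k\rangle+g,\qquad H_{k+1}=m_k(v_{k+1})+\frac12\|G_k\|^2.
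\]
Then $G_k\in\partial m_k(z_{k+1})$, $m_k\le\varphi$ and $\varphi(v_{k+1})\le H_{k+1}$. Also $H_0\le\varphi(x_{-1})$, by the definition of $v_0$. For $k\ge0$ let
\[
e_k=v_k-z_k,\qquad T_k=\sup_{p\in\cX}\langle G_k,p-z_k\rangle.
\]
The next lemma carries the extra squared term of the refined descent lemma in \cite{zz} over to \eqref{alg}.

\begin{lemma}\label{lem:descent}
Let $\kappa=1-2\alpha$. For $k\ge0$, the number $T_k$ is finite, and for every $\tau\in[0,\alpha]$,
\[
H_{k+1}\le(1-\tau)H_k-\tau T_k-(\alpha-\tau)\langle G_k,e_k\rangle-\Big(\frac12+\frac{\kappa(1-\tau)}{2\beta}\Big)\|G_k\|^2.
\]
\end{lemma}

\begin{proof}
Put $G'=G_{k-1}+\nabla f(x_k)-\nabla f(x_{k-1})$, which belongs to $\partial m_k(z_k)$. Insert the standard inequality
\[
f(x_{k-1})\ge f(x_k)+\langle\nabla f(x_k),x_{k-1}-x_k\rangle+\frac12\|\nabla f(x_k)-\nabla f(x_{k-1})\|^2
\]
into the definition of $H_k$. Since $x_{k-1}=v_k+G_{k-1}$, we obtain
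\begin{equation}\label{refined}
H_k\ge m_k(v_k)+\frac12\|G'\|^2.
\end{equation}
We now drop the index $k$ and mark the next iterate by ``$+$''. We have $\alpha\gamma=1+\kappa$ and $z^+=z-\gamma G$. The point $v^+=\beta v+(\kappa z+z^+)/\gamma$ is a convex combination, so
\[
m(v^+)\le\beta m(v)+\alpha m(z^+)+\frac\kappa\gamma\big(m(z)-m(z^+)\big)\le\beta m(v)+\alpha m(z^+)+\kappa\langle G',G\rangle.
\]
The subgradient inequalities at $z^+$, towards $\cX$ and towards $v$, read
\[
m(z^+)\le-T-\gamma\|G\|^2,\qquad m(z^+)\le m(v)-\langle G,e\rangle-\gamma\|G\|^2.
\]
The first shows that $T$ is finite. Use the two with weights $\tau$ and $\alpha-\tau$, and then apply \eqref{refined}:
\[
H^+\le(1-\tau)H-\tau T-(\alpha-\tau)\langle G,e\rangle-\Big(\frac12+\kappa\Big)\|G\|^2+\kappa\langle G',G\rangle-\frac{1-\tau}2\|G'\|^2.
\]
Since $1-\tau\ge\beta$, the last two terms sum to at most $\frac{\kappa^2}{2\beta}\|G\|^2$. To finish, note that $2\beta-\kappa=1$, so $\kappa-\frac{\kappa^2}{2\beta}=\frac\kappa{2\beta}\ge\frac{\kappa(1-\tau)}{2\beta}$. \qed
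\end{proof}

\begin{theorem}\label{thm:pg}
Let $f\in\cF_L^{1,1}(\RR^n)$ and $g\in\Gamma_0(\RR^n)$, and let $\varphi=f+g$ satisfy \eqref{QG} with $0<\mu<L$. Then the method \eqref{par}--\eqref{alg} satisfies, for all $k\ge0$,
\[
\varphi(v_k)-\min\varphi\le8\Big(1-\frac{(2\sqrt2-2)\sqrt q}{1+3\sqrt q}\Big)^k\big(\varphi(x_{-1})-\min\varphi\big).
\]
\end{theorem}

\begin{proof}
To avoid selecting a minimizer, we put the support function of $\cX$ into the Lyapunov function. Let $\eps'=1-\delta-\beta^2=\eps+\alpha\beta$, and define
\[
S=\sup_{p\in\cX}\langle e,p-z\rangle,\qquad W=\frac S\eps-\frac{\|e\|^2}{2\eps'}+\frac{d(z)^2}{2\delta}.
\]
From $z^+=z-\gamma G$ and $e^+=\beta e+(\gamma-1)G$ we get
\begin{equation}\label{SD}
S^+\le\beta S+(\gamma-1)T+\gamma\langle e^+,G\rangle,\qquad
d(z^+)^2\le d(z)^2+2\gamma T+\gamma^2\|G\|^2.
\end{equation}
In particular, $S$ is always finite, because $S_0=0$. Expanding $\|v-p\|^2$ at the projection $p$ of $v$ onto $\cX$ gives
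\begin{equation}\label{dv}
d(v)^2\ge d(z)^2-2S+\|e\|^2.
\end{equation}
Substituting \eqref{SD} into $W^+$ and then using \eqref{dv}, we find
\begin{equation}\label{W}
W^+\le(1-\delta)W+\frac12d(v)^2+A_1T+A_2\langle G,e\rangle+\frac12\Big(\gamma A_1+\frac{\gamma-1}\beta A_2\Big)\|G\|^2,
\end{equation}
where
\[
A_1=\frac{\gamma-1}\eps+\frac\gamma\delta=\frac{2\beta-\delta}{\eps\delta},\qquad
A_2=\beta\Big(\frac\gamma\eps-\frac{\gamma-1}{\eps'}\Big)=\frac{\beta(2\beta^2+\eps)}{\eps\eps'}.
\]
Set $\nu=\alpha/(A_1+A_2)$ and $\tau=\nu A_1\in(0,\alpha)$, so that $\nu A_2=\alpha-\tau$. Multiply \eqref{W} by $\nu$. Since $(\gamma-1)/\beta=\gamma+\kappa/\beta$, the coefficient of $\|G\|^2$ becomes $\frac12+\frac{\kappa(1-\tau)}{2\beta}$. Adding the inequality of Lemma \ref{lem:descent} therefore gives
\begin{equation}\label{HW}
H^++\nu W^+\le(1-\tau)H+(1-\delta)\nu W+\frac\nu2d(v)^2.
\end{equation}

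Next we show that $\nu\le q(\tau-\delta)$. We have $\eps'\ge\beta(\eps+\alpha)$, and $2\beta^2+\eps\le2\beta-\delta$ because $\beta\ge1/2$. Hence $A_2/A_1\le\delta/(\eps+\alpha)$, which yields
\[
\tau\ge\frac{\eps+\alpha}2=\sqrt2\,\eps,\qquad\text{and so}\qquad\tau-\delta\ge(\sqrt2-1)\tau.
\]
Moreover, $2\beta-\delta=2\big(1-(3\sqrt2-2)\eps\big)\ge2(1-3\eps)^2=2\eps^2/q$. Thus
\begin{equation}\label{nu}
\nu=\tau/A_1\le(\sqrt2-1)q\tau\le q(\tau-\delta).
\end{equation}
Quadratic growth gives $H\ge\frac q2d(v)^2$. So \eqref{HW} and \eqref{nu} imply
\[
H^++\nu W^+\le(1-\delta)(H+\nu W).
\]

Finally, \eqref{nu} and $\tau\le\alpha$ give $\nu/(q\eps)\le5-3\sqrt2<0.76$ and $\nu/(q\delta)\le\sqrt2-\frac12<0.92$. By \eqref{dv} and $\eps'\ge\eps$, we have $W\ge-d(v)^2/(2\eps)$, and hence $H+\nu W\ge0.24H$. Initially $W_0=d(v_0)^2/(2\delta)$, so $H_0+\nu W_0\le1.92H_0$. Therefore
\[
\varphi(v_k)\le H_k\le8(1-\delta)^kH_0\le8(1-\delta)^k\varphi(x_{-1}).
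\]
This completes the proof. \qed
\end{proof}

\begin{remark}
Method \eqref{alg} resembles that of Auslender and Teboulle \cite{at}, but its proximal step is about twice as long, and it averages two consecutive proximal outputs. The resulting gain of $\sqrt2$ in the exponent is the one familiar from optimized methods \cite{kf,jgr}. The momentum corresponds to the friction used in \cite{adr} for a unique minimizer. The term $S$ is what removes that assumption.
\end{remark}

The theorem also controls the proximal gradient $\mathcal G_t(x)=t^{-1}\big(x-\prox_{tg}(x-t\nabla f(x))\big)$ under the assumption of \cite{zz}.

\begin{corollary}
In problem \eqref{P}, suppose that $\frac12\|\mathcal G_t(x)\|^2\ge\mu(\varphi(x)-\min\varphi)$ on $\operatorname{dom}\varphi$, for some $0<t\le1/L$ and $0<\mu<L$. Then the method \eqref{par}--\eqref{alg} satisfies
\[
\frac t2\|\mathcal G_t(v_k)\|^2\le\varphi(v_k)-\min\varphi\le8(1-\delta)^k\big(\varphi(x_{-1})-\min\varphi\big).
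\]
\end{corollary}

\begin{proof}
Every element of $\partial\varphi(x)$ has norm at least $\|\mathcal G_t(x)\|$ \cite[Theorem 3.5]{dl}, and hence at least $\sqrt{2\mu(\varphi(x)-\min\varphi)}$. For convex $\varphi$, this subgradient inequality implies \eqref{QG} with the same $\mu$ \cite[Theorem 5]{bnps}. So the second inequality follows from Theorem \ref{thm:pg}. The first is the descent lemma for the PG method. \qed
\end{proof}

\subsection{Exact optimality of gradient descent}

When $\mu<L\le2\mu$, neither momentum nor parallel queries improve the worst-case distance. In contrast, the optimal asymptotic factor under strong convexity is $1-\sqrt q$ for every $q$ \cite{dt,td}.

\begin{theorem}\label{thm:gd}
\begin{enumerate}
\item[(i)] If $f\in\cQ_{\mu,L}(\RR^n)$ and $x^+=x-\frac{2-q}L\nabla f(x)$, then $d(x^+)\le(1-q)\,d(x)$.
\item[(ii)] Let $1/2\le q<1$ and $n\ge(K+1)N+2$. For every $(N,K)$-method and every $x_0\in\RR^n$, some $f\in\cQ_{\mu,L}(\RR^n)$ has $d(x_0)=1$ and $d(\hat x)\ge(1-q)^N$.
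\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $a=\nabla f(x)$ and $y=x-a$. By Lemma \ref{lem:moreau}, $a\in\partial h(y)$, so $\langle a,y-p\rangle\ge h(y)\ge\frac\lambda2d(y)^2$ for all $p\in\cX$. We have $x=y+a$ and $x^+=y-(1-q)a$. Taking $p$ to be the projection of $x$, and then that of $y$, we obtain
\[
d(x)^2\ge\frac{d(y)^2}{1-q}+\|a\|^2,\qquad d(x^+)^2\le(1-q)d(y)^2+(1-q)^2\|a\|^2.
\]
These two inequalities prove (i).

(ii) Let $\rho=(1-q)^2$ and $\nu=\sqrt{\lambda/(2+\lambda)}<1$. Then
\[
b_k=(2+\lambda)\nu r_k\quad(k\le N),\qquad(1+\lambda)\nu=\frac\lambda2\Big(\nu+\frac1\nu\Big)>\lambda,\qquad\rho\le\frac14<\frac13\le\nu^2.
\]
We apply Lemma \ref{lem:chain} to $\psi_k=\max\{\chi_k,\omega_k\}$, where $\chi_k(y)=(1+\lambda)\nu r_k\|y\|_k$. Let $y$ be $k$-reachable and put $t=\|y\|_k/r_k$.

If $t\ge1$, then $\psi_k(y)\ge\frac\lambda2\|y\|^2$ by \eqref{omega}. If $t<1$, then $\psi_k=\chi_k$ near $y$, so $y_k\ge b_k-(1+\lambda)\nu r_k=\nu r_k$. Hence $t\ge\nu$, and
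\[
\chi_k(y)-\frac\lambda2\|y\|^2=\frac\lambda2r_k^2(t-\nu)\Big(\frac1\nu-t\Big)\ge0.
\]
In both cases $t\ge\nu$, and the first inequality in \eqref{chain} holds.

For $j>k$ we have $\omega_j(y)\le\frac\lambda2\|y\|^2\le\psi_k(y)$. With $\sigma=\rho^{j-k}\le t^2$, we also have
\[
\chi_k(y)^2-\chi_j(y)^2=(1+\lambda)^2\nu^2r_k^4(1-\sigma)(t^2-\sigma)\ge0.
\]
This verifies the second inequality in \eqref{chain} and completes the proof. \qed
\end{proof}

\begin{remark}
Three questions remain open. The first is the exact exponent for $K=1$, which we have placed in $[2\sqrt2-2,c_*]$. The second is whether Theorem \ref{thm:main}(ii) extends to nonzero $g$ or to nonunique minimizers. The third is the exact minimax rate for general fixed $q<1/2$.
\end{remark}

\end{document}
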